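# Network Inference under Hidden Confounding: A Hazard Approach to Separating Contagion from Homophily

Claude

*Autonomous unpublished manuscript*

## Abstract

Network inference asks for the edges of a hidden graph given only the infection times in a collection of cascades. Known finite-sample guarantees assume that every infection after the source travels along an edge. In practice, latent traits and outside events also cause infections, and they make unconnected nodes behave as if they influenced each other. We give every node, in every cascade, its own unknown time-varying baseline hazard, with arbitrary dependence across nodes. We show that learnability has a sharp threshold in the $L^2$ smoothness exponent $\alpha$ of the baselines. For $\alpha\le 1/2$, different graphs can generate exactly the same data. For $1/2<\alpha\le1$ and smoothness constant $L$, a bounded-degree graph on $n$ nodes can be recovered in polynomial time from $O(L^{6/(2\alpha-1)}\log n)$ cascades. A matching lower bound shows that the dependence on both $L$ and $n$ is optimal.

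**Keywords:** Network Inference · Hidden Confounding · Homophily · Counting Processes · Sample Complexity

## 1 Introduction

Cascades record when individuals adopt a product, repeat a story, or contract a disease. They are often the only evidence about the network that connects those individuals. A bounded-degree network can be learned from logarithmically many cascades under correlation decay (Netrapalli and Sanghavi, 2012), under an incoherence condition (Daneshmand et al., 2014), or when identical exponential delays carry the infection to every node (Abrahao et al., 2013).

These results treat the network as the only cause of dependence between infection times. Real data have other causes. Similar people tend to behave alike, which is known as *homophily*, and outside events reach many people at once. Daneshmand et al. (2014) leave infections from exogenous sources as an open direction. Shalizi and Thomas (2011) show that, without further structure, homophily and contagion cannot be told apart.

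Consider two strangers who follow the same sport. Both ignore most news stories, and both post soon after a match becomes interesting. A post by one then predicts a post by the other, although no edge joins them. Collecting more stories only makes this false association more significant.

We ask when the network can still be learned if such influences are unobserved and follow no parametric model. Three obstacles arise. First, a node is infected at most once per cascade, so its baseline in that cascade cannot be estimated. Second, comparing the periods just before and just after an infection does not suffice, because a reciprocal edge can affect both periods equally. Third, a common neighbor produces the same short-range pattern as an edge, and the neighbors are unknown.

Our contributions are as follows.

**A polynomial-time method that tolerates arbitrary dependence among baselines.** The method counts pairs and triples of nearly simultaneous infections. It estimates neither the baselines nor the edge-specific transmission hazards, and it allows right censoring.

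**A sharp threshold for identifiability.** Recovery is possible when the smoothness exponent exceeds $1/2$. At and below $1/2$, it can fail with unlimited data.

**Matching sample complexity bounds.** Above the threshold, $\Theta(L^{6/(2\alpha-1)}\log n)$ cascades are necessary and sufficient when the other parameters are fixed. To our knowledge, this is the first finite-sample guarantee for learning a network from cascades under nonparametric latent confounding.

## 2 Related Work

Three lines of research bear on this problem.

**Learning Networks from Cascades.** We build on the continuous-time model of Gomez-Rodriguez et al. (2011). For maximum degree $\Delta$, Daneshmand et al. (2014) use $O(\Delta^3\log n)$ cascades under incoherence, and Abrahao et al. (2013) use $O(\Delta^9\log^2\Delta\log n)$ complete cascades. Netrapalli and Sanghavi (2012) obtain $O(\Delta^2\log n)$ in discrete time. None of these analyses allows a latent baseline. Myers et al. (2012) model outside influence, but take the network as known.

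**Contagion versus Confounding.** The distinction between true and apparent contagion goes back at least to Feller (1943). Anagnostopoulos et al. (2008) and Ver Steeg and Galstyan (2013) test for influence in a known network when the confounding is static. Abbring and van den Berg (2003) identify the effect of one duration on another in mixed proportional hazard models with time-constant heterogeneity. We use their principle that events in quick succession carry causal information. Our confounders vary in time, and influence may run in both directions on an unknown graph.

**Short-Window Statistics for Point Processes.** Jitter methods separate fast interactions from slow rate changes in spike trains (Amarasingham et al., 2012). Mossel and Sridhar (2024) and Brandenberger et al. (2025) use discrete derivatives of event counts to detect abrupt changes. Closest in technique, Mossel and Sridhar (2026) use the order of events within short clusters to learn Hawkes networks with time-varying baselines. A Hawkes node can fire repeatedly, whereas a cascade node fires once. Our proofs also use the standard compensator calculus of survival analysis (Andersen and Gill, 1982), on the two time scales distinguished by Sellke and Siegmund (1983).

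## 3 Cascades without Confounding

We first recall the standard model. The nodes are $[n]=\{1,\dots,n\}$. Node $v$ is infected at *calendar time* $t_v$, and we set $t_v=\infty$ if this does not happen by the end $T$ of observation. Its at-risk indicator is $Y_v(t)=\mathbf 1\{t\le t_v\}$.

Each ordered pair has a transmission hazard $\phi_{uv}(s)\ge0$, where $s$ is the *elapsed time* since $u$ was infected. The network exerts on $v$ the hazard
$$
\nu_v(t)=\sum_{u:\,t_u<t}\phi_{uv}(t-t_u).
$$
Write $a_{uv}=\phi_{uv}(0)$. Constant hazards correspond to exponential delays.

The *contact graph* $G$ joins $u$ and $v$ if $\phi_{uv}$ or $\phi_{vu}$ is not identically zero. Our goal is to recover $G$. For an undirected network this is the whole edge set, and for a directed network it is the edge set without orientations.

## 4 Network Inference with Unknown Baselines

We observe $m$ independent cascades. Before each one, nature draws unobserved, measurable baseline functions $b=(b_v)_{v\in[n]}$. Their joint law is arbitrary. It may differ between cascades and may be a point mass. Given $b$, the hazard of $v$ is
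$$
\lambda_v(t)=b_v(t)+\nu_v(t).
$$
Formally, no two infections coincide, and $\mathbf 1\{t_v\le t\}-\int_{-\infty}^tY_v\lambda_v$ is a martingale. The filtration at time $t$ contains all of $b$ and the infections up to $t$. A classical single-source cascade, up to a time shift, is the case where only the source has a nonzero baseline.

Regressing the hazard of $v$ on observed infections fails in this model. Suppose two isolated nodes share a random baseline $b$. When one is infected at time $t$, the observable hazard of the other jumps from $\mathbb E_t[b(t)]$ to $\mathbb E_t[b(t)^2]/\mathbb E_t[b(t)]$, where $\mathbb E_t$ conditions on both being at risk. Confounding therefore creates a jump, just as an edge does.

### 4.1 Testing an Isolated Pair

Fix $u\ne v$. Let $\tau=t_u\wedge t_v$ and $\ell=|t_u-t_v|$, with $\ell=\infty$ if either time is infinite.

To motivate the statistic, ignore censoring and suppose that the two times are independent given $b$, with densities $p_u$ and $p_v$. The density $g$ of $\ell$ then satisfies
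$$
g(0)-g(s)=\int\{p_u(t+s)-p_u(t)\}\{p_v(t+s)-p_v(t)\}\,dt .
$$
This is a product of two increments, so it has order $s^{2\alpha}$ under smoothness $\alpha$. An edge contributes a term of order $s$. The two effects separate when $\alpha>1/2$.

Choose a bandwidth $h\in(0,1]$. To handle censoring, define
$$
\chi(t)=\min\{1,(T-1-t)^+\},\qquad \psi(t)=\mathbf 1\{T-2\le t\le T-1\},
$$
so that $\dot\chi=-\psi$ almost everywhere. The *slope statistic* of one cascade is
$$
K=\frac{4\chi(\tau)}{h^2}\Big(\mathbf 1\{\ell\le h/2\}-\mathbf 1\{h/2<\ell\le h\}\Big)+\frac{\psi(\tau)}{2h}\mathbf 1\{\ell\le h\}.
$$

### 4.2 Testing a Pair inside a Network

Other nodes also contribute to the slope, with either sign. Two further statistics account for them.

**Triples.** For $w\ne u,v$, set $D_w=0$ unless $t_u,t_v,t_w$ are finite and lie within $h$ of one another. In that case, set
$$
D_w=\frac{\chi(\tau\wedge t_w)}{h^2}\times
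\begin{cases}2,& t_w\text{ lies between }t_u\text{ and }t_v,\\ -1,&\text{otherwise.}\end{cases}
$$
When $uv$ is not an edge, $D_w$ cancels the contribution of $w$ to the slope.

**Order.** When $uv$ is an edge, the triple correction may remove part of the signal. We will show that it can remove too much only if one endpoint tends to precede the other. Let $\mathcal C$ consist of the constant function $1$ and the functions
$$
F(t)=\mathbf 1\{0<t-t_w\le x\},\qquad w\ne u,v,\quad 0<x\le T .
$$
For $F\in\mathcal C$, define
$$
J_F=\frac{\chi(\tau)F(\tau)}{h}\,\operatorname{sign}(t_v-t_u)\,\mathbf 1\{\ell\le h\}.
$$

**Decision rule.** All three statistics depend only on infections up to time $T$. Let hats denote averages over the $m$ cascades. Given a signal level $\theta\in(0,1]$ and a degree bound $\Delta\ge1$, put $\epsilon=\theta/(20\Delta)$ and
$$
\hat S_{uv}=\hat K+\sum_{w\ne u,v}\hat D_w\mathbf 1\{|\hat D_w|>\epsilon\}+3\Delta\sup_{F\in\mathcal C}|\hat J_F|.
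$$
The estimate $\hat G$ contains $uv$ exactly when $\hat S_{uv}>\theta/2$.

**Remark.** *(Running time)* For each triple of nodes, one sort computes the supremum over $x$. The total time is $O(n^3m\log m)$.

## 5 Theory

From now on, probabilities involving a single cascade refer to one whose index is chosen uniformly from $[m]$. Thus $\mathbb E\hat K=\mathbb EK$, and likewise for the other statistics. The letters $c$ and $C$ denote positive absolute constants.

**Assumption 1.** Let $B,L\ge1$, $\alpha\in(0,1]$ and $\gamma\in[0,1]$.

- **a.** *(Transmission)* The graph $G$ has maximum degree at most $\Delta$. For all $u\ne v$, the hazard $\phi_{uv}$ is twice differentiable, with
$$
0\le\phi_{uv}\le1,\qquad -\gamma\phi_{uv}\le\dot\phi_{uv}\le0,\qquad|\ddot\phi_{uv}|\le1,
$$
and $\sigma_{uv}:=a_{uv}^2-\dot\phi_{uv}(0)-\gamma a_{uv}/2\ge0$.

- **b.** *(Baselines)* Almost surely, each $b_v$ takes values in $[0,B]$, vanishes on $(-\infty,0]$, and satisfies
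$$
\int_{-\infty}^{T-s}\{b_v(t+s)-b_v(t)\}^2dt\le L^2s^{2\alpha},\qquad 0<s\le1 .
$$

- **c.** *(Exposure)* Every edge $uv$ has $\theta_{uv}\ge\theta$, where
$$
\theta_{uv}=\sigma_{uv}\,\mathbb P(t_u<t_v,\ t_u\le T-2)+\sigma_{vu}\,\mathbb P(t_v<t_u,\ t_v\le T-2).
$$

Assumption 1.a covers exponential delays with unknown edge-specific rates, for which $\gamma=0$ and $\sigma_{uv}=a_{uv}^2$. It also covers decaying hazards and edges that transmit with probability less than one. Assumption 1.b constrains each baseline separately. Its integral includes time zero, so observation must begin before the outside influence does. Assumption 1.c asks that edges be strong enough and be reached often enough. Appendix A discusses these conditions.

Let $\Gamma=B+\Delta$, which bounds every hazard. Our first result describes the means of the statistics.

**Theorem 5.1 (Separation).** *Suppose Assumptions 1.a and 1.b hold, and fix $u\neq v$. There are numbers $K^*,D_w^*,J_F^*$, independent of $h$, with the following properties.*

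1. *They differ from $\mathbb EK,\mathbb ED_w,\mathbb EJ_F$, respectively, by at most $C\Gamma^4L^2h^{2\alpha-1}$.*
2. *$D_w^*=0$ unless $w$ is adjacent to $u$ or $v$.*
3. *The score $S^*_{uv}=K^*+\sum_wD_w^*+3\Delta\sup_{F\in\mathcal C}|J_F^*|$ is zero if $uv$ is not an edge, and is at least $\theta_{uv}$ if it is.*

Appendix B contains the proof. The main result follows by concentration.

**Theorem 5.2 (Recovery).** *Suppose Assumption 1 holds with $\alpha>1/2$, and let $\delta\in(0,1/2]$. If*
$$
h=\Big(\frac{c\,\theta}{\Delta\Gamma^4L^2}\Big)^{1/(2\alpha-1)}
\qquad\text{and}\qquad
m\ge \frac{C\,\Gamma\Delta^2}{\theta^2h^3}\log\frac n\delta ,
$$
*then $\hat G=G$ with probability at least $1-\delta$.*

The next theorem shows that neither the threshold nor the rate can be improved.

**Theorem 5.3 (Lower Bounds).** *There are absolute constants $\theta_0,L_0>0$ such that the following hold for $n\ge2$, $B\ge2$, $T\ge5$, $\theta\le\theta_0$ and $L\ge L_0$.*

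1. *If $\alpha\le1/2$, two models satisfying Assumption 1 have different contact graphs and the same distribution of cascades.*
2. *If $\alpha>1/2$, any estimator that recovers $G$ with probability at least $1-\delta\ge1/2$ in every model satisfying Assumption 1 needs*
$$
m\ge c\,(L/2)^{6/(2\alpha-1)}\log\frac{n}{24\delta}.
$$

*Both statements hold even for i.i.d. cascades on undirected graphs with unit-rate exponential delays.*

**Remark.** For fixed $\alpha,\Delta,B,\theta$, Theorems 5.2 and 5.3 give sample complexity
$$
\Theta\big(L^{6/(2\alpha-1)}\log(n/\delta)\big)
$$
whenever $n/\delta\ge48$. The upper bound is polynomial in $\Delta$, $B$ and $1/\theta$, and we do not claim that those exponents are optimal. Without Assumption 1.c, the estimator still reports no false edge and finds every edge with $\theta_{uv}\ge\theta$, with the same probability. The proofs are in Appendices C and D.

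## 6 Summary and Future Work

Contagion can be separated from arbitrarily dependent latent baselines when their smoothness exponent exceeds $1/2$, and in general it cannot be otherwise. Above this threshold, counts of close pairs and triples recover the contact graph with optimal dependence on the network size and the roughness of the baselines.

Several questions remain. We do not recover the transmission rates, or the orientations in a general directed network. The optimal dependence on the degree is unknown. Our baselines are also exogenous, so outside influences that react to the current cascade would need a different argument.

## 7 Impact Statement

Mistaking shared exposure for transmission can misdirect public health and marketing interventions. Our results give conditions under which this mistake is avoidable. They also show that precise timestamps can reveal private contacts despite strong outside influences, which matters when such data are released.

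# Appendix

## A Discussion of Assumption 1

### A.1 Sufficient Conditions

Each family below satisfies Assumption 1.a. The parameter $a\in[0,1]$ may differ between ordered pairs.

| Transmission model | $\phi(s)$ | $\gamma$ | $\sigma$ |
|---|---|---|---|
| Exponential delay | $a$ | $0$ | $a^2$ |
| Unit exponential delay, used with probability $a$ | $ae^{-s}/(1-a+ae^{-s})$ | $1$ | $a/2$ |
| Exponentially decaying hazard | $ae^{-s}$ | $1$ | $a^2+a/2$ |
| Power-law hazard | $2a/(2+s)$ | $1/2$ | $a^2+a/4$ |

A bounded baseline that starts from zero and is $\alpha$-Hölder with constant $H$ satisfies Assumption 1.b with $L=\max\{1,H\sqrt T\}$. This includes $b_v(t)=U_v\beta(t)$, where $\beta$ is such a curve and the latent traits $U_v\in[0,1]$ have any joint law. A linear rise from $0$ to $B$ over a period $r\le1$ has $\alpha=1$ and $L^2=B^2/r$. Shocks with rise time $r$ therefore lead to a sample size of order $r^{-3}\log n$.

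If $\sigma_{uv},\sigma_{vu}\ge\sigma_0$, then $\theta_{uv}\ge\sigma_0\,\mathbb P(\tau\le T-2)$. In this case, Assumption 1.c only requires cascades to reach each edge with constant probability.

### A.2 Smoothness at Time Zero Is Needed

It is not enough for the baselines to be smooth on $(0,T]$. Let $\beta(0)=1$ and $\dot\beta=-2\beta(\beta+1)$. Consider two models on two nodes.

In the first, a unit-rate undirected edge is present and both baselines equal $\beta$. In the second, there is no edge. With probability $1/2$ both baselines equal $\beta+1$, and otherwise both are zero.

In the second model, let $q(t)$ be the probability that the baselines are nonzero given no infection by time $t$. Then $\dot q=-2(\beta+1)q(1-q)$ and $q(0)=1/2$, so $q=\beta/(\beta+1)$. In both models, each node therefore has observable hazard $\beta$ before the first infection, and the survivor has hazard $\beta+1$ after it. The two laws coincide.

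### A.3 One-Way Edges

The threshold $1/2$ is caused by reciprocal edges. For every $\alpha>0$, Equation (3) below gives
$$
\mathbb EJ_1=a_{uv}\mathbb E[\chi(t_u);t_u<t_v]-a_{vu}\mathbb E[\chi(t_v);t_v<t_u]+O(\Gamma^3Lh^\alpha).
$$
If the network is known to have no reciprocal edges, the limit as $h\to0$ identifies each exposed edge and its direction.

## B Proof of Theorem 5.1

Throughout, $O(\cdot)$ hides only absolute constants. Put $\omega=Lh^\alpha$. Since $L\ge1$ and $h\le1$,
$$
h\le\omega\le\omega^2/h=L^2h^{2\alpha-1}.
$$
Also $\Delta+1\le\Gamma$. We use three facts.

**(F1)** For bounded predictable $F$ with $F(\infty)=0$, we have $\mathbb EF(t_x)=\mathbb E\int FY_x\lambda_x\,dt$. This is the martingale property. Functions of future baseline values are predictable, because the filtration contains all of $b$.

**(F2)** Given the past at a stopping time, the probability that $j\in\{1,2\}$ specified nodes are all infected in the next $h$ time units is at most $(\Gamma h)^j$. For $j=2$, each of the two orders has probability at most $\Gamma^2h^2/2$.

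**(F3)** If a function $e$ is determined by $b$ and $\int_{-\infty}^{T-1}e^2\le\omega^2$, then $\mathbb E[|e(t_x)|;t_x\le T-1]\le\sqrt\Gamma\,\omega$. Indeed, given $b$, the density of $t_x$ is at most $\Gamma$, so Cauchy–Schwarz applies. In particular, this holds for $e(t)=b_y(t+r)-b_y(t)$ with $0\le r\le h$.

Fix $u\ne v$, and write $a=a_{uv}$ and $\tilde a=a_{vu}$. Sums over $w$ exclude $u$ and $v$. For a process $F$, define
$$
\langle F\rangle=\mathbb E\int_{-\infty}^{T}Y_u(t)Y_v(t)F(t)\,dt .
$$

**Step 1. Close pairs and triples.**

Let $F$ be bounded and predictable, and let it vanish after $T-1$. Let $x\ne y$. By (F1) for $y$, the measure $\mathbb E[F(t_x);\,t_y-t_x\in dr]$ on $(0,h]$ has density
$$
g^F_{xy}(r)=\mathbb E\big[F(t_x)\,Y_y(t_x+r)\lambda_y(t_x+r)\big].
$$
By (F2), the conditional probability that $y$ or one of its neighbors is infected in $(t_x,t_x+h]$ is at most $\Gamma^2h$. Outside that event,
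$$
\big|Y_y(t_x+r)\lambda_y(t_x+r)-Y_y(t_x)\{\lambda_y(t_x)+a_{xy}\}\big|\le|b_y(t_x+r)-b_y(t_x)|+\Delta h .
$$
On that event, the left side is at most $\Gamma$. Applying (F3), and then (F1) for $x$, gives
$$
g^F_{xy}(r)=\mathbb E\int FY_xY_y\,\lambda_x(\lambda_y+a_{xy})\,dt+O(\|F\|_\infty\Gamma^3\omega).\tag{1}
$$

For distinct $x,y,z$, define
$$
f_{xyz}=\mathbb E\int\chi Y_xY_yY_z\,\lambda_x(\lambda_y+a_{xy})(\lambda_z+a_{xz}+a_{yz})\,dt .
$$
We claim that
$$
\mathbb E[\chi(t_x);\,t_x<t_y<t_z\le t_x+h]=\tfrac12h^2f_{xyz}+O(\Gamma^4h^2\omega).\tag{2}
$$
By (F1) for $z$, the left side equals
$$
\mathbb E\Big[\chi(t_x)\mathbf 1\{t_x<t_y\le t_x+h\}\int_{t_y}^{t_x+h}Y_z\lambda_z\,dt\Big].
$$
Replace the inner integrand by $H(t_x)$, where $H=Y_z(\lambda_z+a_{xz}+a_{yz})\le2\Gamma$. There are two sources of error.

First, the window may contain the infection of $y$ together with that of $z$ or of another neighbor of $z$. This has probability at most $\Gamma^3h^2$ and contributes $O(\Gamma^4h^3)$.

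Second, outside that event, the replacement changes the integrand by at most $|b_z(t)-b_z(t_x)|+\Delta h$. The integral of this bound over the whole window is known at time $t_x$. By (F2) and (F3), it contributes $O(\Gamma^2h^2\omega)$.

After the replacement, the expectation is $\int_0^h(h-r)g^{\chi H}_{xy}(r)\,dr$. Equation (1) now proves (2).

Applying (1) to both orders of $u,v$ gives, for $F\in\mathcal C$,
$$
\mathbb EJ_F=J_F^*+O(\Gamma^3\omega),\qquad J_F^*:=\langle\chi F(a\lambda_u-\tilde a\lambda_v)\rangle.\tag{3}
$$
We use the same definition of $J_F^*$ for every bounded $F$. Applying (2) to the six orders of $u,v,w$ gives $\mathbb ED_w=D_w^*+O(\Gamma^4\omega)$, where
$$
D_w^*:=f_{uwv}+f_{vwu}-\tfrac12\big(f_{uvw}+f_{vuw}+f_{wuv}+f_{wvu}\big).\tag{4}
$$

**Step 2. Expansion in elapsed time.**

The slope statistic needs one more order of accuracy. Fix $0<s\le h$ and put
$$
d_x(t)=b_x(t+s)-b_x(t),\qquad \dot\nu_x(t)=\sum_{y:\,t_y<t}\dot\phi_{yx}(t-t_y),\qquad I_x=\mathbf 1\{0<t_x-t_u<s\}.
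$$
On $\{t_u\le T-1\}$, almost surely $Y_v(t_u+s)=Y_v(t_u)-I_v$. Taylor's theorem for the transmission hazards gives
$$
\lambda_v(t_u+s)=[\lambda_v+a+d_v+s\dot\nu_v](t_u)+s\dot\phi_{uv}(0)+\sum_wa_{wv}I_w+O\Big(\Delta s^2+s\sum_{w\text{ adjacent to }v}I_w\Big).
$$

Multiply these two expressions, weight by $\chi(t_u)$, and take expectations. By (F2) and (F3), the Taylor remainder contributes $O(\Gamma^3h\omega)$. So does the product of $I_v$ with all terms other than $\lambda_v(t_u)+a$.

The remaining terms that contain an indicator $I_x$ are evaluated by integrating (1) over $(0,s)$. Use $F=\chi(\lambda_v+a)$ for the pair $(u,v)$ and $F=\chi Y_v$ for each pair $(u,w)$. All other terms are evaluated by (F1). We obtain
$$
\begin{aligned}
g^\chi_{uv}(s)={}&\langle\chi\lambda_u(\lambda_v+a)\rangle+\langle\chi\lambda_u(d_v+s\dot\nu_v)\rangle\\
&+s\Big\langle\chi\lambda_u\Big\{\dot\phi_{uv}(0)-(\lambda_v+a)^2+\sum_wa_{wv}Y_w(\lambda_w+a_{uw})\Big\}\Big\rangle+O(\Gamma^4h\omega).
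\end{aligned}\tag{5}
$$
The same formula holds with $u$ and $v$ exchanged.

**Step 3. Cancellation in calendar time.**

The term containing $d_v$ in (5) can be much larger than $s$. We control its sum with the corresponding term for the opposite order.

Define $\bar b_x(t)=s^{-1}\int_0^sb_x(t+r)\,dr$ and $\bar\lambda_x=\bar b_x+\nu_x$. The function $\bar b_x$ is Lipschitz, vanishes for $t\le-s$, and has derivative $d_x/s$ almost everywhere. By Assumption 1.b and Minkowski's inequality, both $d_x$ and $\bar b_x-b_x$ have norm at most $\omega$ in $L^2(-\infty,T-1)$.

The process $\chi Y_uY_v\bar\lambda_u\bar\lambda_v$ is zero for $t\le-1$ and for $t\ge T-1$. Its integrated derivative and its jumps therefore sum to zero. At $\tau$ it drops to zero. At a time $t_w<\tau$ it increases by
$$
\chi\,(a_{wu}\bar\lambda_v+a_{wv}\bar\lambda_u+a_{wu}a_{wv}).
$$
Taking expectations and applying (F1) to the jumps gives the exact identity
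$$
\begin{aligned}
&\big\langle\chi\{\bar\lambda_u(d_v+s\dot\nu_v)+\bar\lambda_v(d_u+s\dot\nu_u)\}\big\rangle\\
&\quad=s\big\langle\{\psi+\chi(\lambda_u+\lambda_v)\}\bar\lambda_u\bar\lambda_v\big\rangle-s\sum_w\big\langle\chi Y_w\lambda_w(a_{wu}\bar\lambda_v+a_{wv}\bar\lambda_u+a_{wu}a_{wv})\big\rangle .
\end{aligned}\tag{6}
$$

Now remove the bars. By Cauchy–Schwarz, the terms containing $d_u$ or $d_v$ change by at most $2\omega^2$ in total. Every other change is $s$ times an integral of $|\bar b_x-b_x|$ against $\psi$ or an intensity $Y_y\lambda_y$, with coefficients summing to $O(\Gamma)$. Here we use $|\dot\nu_y|\le\lambda_y$. By (F1), (F3) and $\|\psi\|_2=1$, these changes total $O(\Gamma^2h\omega)$.

Add (5) to its mirror image, and substitute (6) with the bars removed. For a number $g_0$ that does not depend on $s$, this yields
$$
g^\chi_{uv}(s)+g^\chi_{vu}(s)=g_0-s\Big(\kappa-\sum_wc_w-\langle\psi\lambda_u\lambda_v\rangle\Big)+O(\Gamma^4\omega^2),\tag{7}
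$$
where
$$
\begin{aligned}
\kappa&=\big\langle\chi\{(a^2-\dot\phi_{uv}(0))\lambda_u+(\tilde a^2-\dot\phi_{vu}(0))\lambda_v+2(a+\tilde a)\lambda_u\lambda_v\}\big\rangle,\\
c_w&=\big\langle\chi Y_w(a_{uw}a_{wv}\lambda_u+a_{vw}a_{wu}\lambda_v-a_{wu}a_{wv}\lambda_w)\big\rangle .
\end{aligned}
$$

The mean of the first term of $K$ is the integral of (7) against $4h^{-2}(\mathbf 1_{(0,h/2]}-\mathbf 1_{(h/2,h]})$. This kernel sends constants to $0$ and $-s$ to $1$, and its $L^1$ norm is $4/h$. By (1), the second term of $K$ has mean
$$
\tfrac12\langle\psi(2\lambda_u\lambda_v+a\lambda_u+\tilde a\lambda_v)\rangle+O(\Gamma^3\omega).
$$
Hence $\mathbb EK=K^*+O(\Gamma^4\omega^2/h)$, where
$$
K^*:=\kappa-\sum_wc_w+\tfrac12\langle\psi(a\lambda_u+\tilde a\lambda_v)\rangle.\tag{8}
$$
Together with Step 1, this proves part 1.

**Step 4. The triple correction.**

Expand (4) inside the bracket $\langle\chi Y_w\,\cdot\,\rangle$. The terms free of $a$ and $\tilde a$ are
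$$
\begin{aligned}
&\lambda_u(\lambda_w+a_{uw})(\lambda_v+a_{wv})+\lambda_v(\lambda_w+a_{vw})(\lambda_u+a_{wu})\\
&\quad-\lambda_u\lambda_v(\lambda_w+a_{uw}+a_{vw})-\lambda_w(\lambda_u+a_{wu})(\lambda_v+a_{wv})\\
&=a_{uw}a_{wv}\lambda_u+a_{vw}a_{wu}\lambda_v-a_{wu}a_{wv}\lambda_w .
\end{aligned}
$$
The coefficient of $a$ is $\frac12\{\lambda_u(a_{uw}-a_{vw})-\lambda_wa_{wu}\}$. The coefficient of $\tilde a$ is obtained by exchanging $u$ and $v$. Therefore
$$
D_w^*=c_w+\tfrac12(a_{uw}-a_{vw})J^*_{Y_w}-\tfrac12(a\,a_{wu}+\tilde a\,a_{wv})\langle\chi Y_w\lambda_w\rangle.\tag{9}
$$
This vanishes if $w$ is adjacent to neither $u$ nor $v$, which proves part 2.

To sum the last term of (9), apply the argument that gave (6) to the process $\chi Y_uY_v\nu_u$:
$$
\sum_wa_{wu}\langle\chi Y_w\lambda_w\rangle=\langle\psi\nu_u\rangle+\langle\chi\nu_u(\lambda_u+\lambda_v)\rangle-\langle\chi\dot\nu_u\rangle.\tag{10}
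$$
The same identity holds with $u$ and $v$ exchanged. By the definition of $J^*$,
$$
\begin{aligned}
a\langle\chi\nu_u(\lambda_u+\lambda_v)\rangle&=(a+\tilde a)\langle\chi\nu_u\lambda_v\rangle+J^*_{\nu_u},\\
\tilde a\langle\chi\nu_v(\lambda_u+\lambda_v)\rangle&=(a+\tilde a)\langle\chi\nu_v\lambda_u\rangle-J^*_{\nu_v}.
\end{aligned}\tag{11}
$$
Combining (8)–(11) gives
$$
\begin{aligned}
K^*+\sum_wD_w^*={}&\big\langle\chi\{(a^2-\dot\phi_{uv}(0))\lambda_u+\tfrac12a\dot\nu_u+(\tilde a^2-\dot\phi_{vu}(0))\lambda_v+\tfrac12\tilde a\dot\nu_v\}\big\rangle\\
&+(a+\tilde a)\big\langle\chi(2\lambda_u\lambda_v-\tfrac12\nu_u\lambda_v-\tfrac12\nu_v\lambda_u)\big\rangle+\tfrac12\langle\psi(ab_u+\tilde ab_v)\rangle\\
&+\tfrac12\Big\{\sum_w(a_{uw}-a_{vw})J^*_{Y_w}-J^*_{\nu_u}+J^*_{\nu_v}\Big\}.
\end{aligned}\tag{12}
$$

**Step 5. Summary.**

If $uv$ is not an edge, then $a=\tilde a=0$ and $\dot\phi_{uv}(0)=\dot\phi_{vu}(0)=0$. Every $J_F^*$ and every term of (12) vanishes, so $S_{uv}^*=0$.

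Suppose that $uv$ is an edge, and let $\bar J=\sup_{F\in\mathcal C}|J_F^*|$. Since $\dot\nu_x\ge-\gamma\lambda_x$, the first line of (12) is at least
$$
\sigma_{uv}\langle\chi\lambda_u\rangle+\sigma_{vu}\langle\chi\lambda_v\rangle\ge\theta_{uv}.
$$
The last inequality uses $\langle\chi\lambda_u\rangle=\mathbb E[\chi(t_u);t_u<t_v]$. The second line of (12) is nonnegative because $\nu_x\le\lambda_x$.

For the third line, $Y_w(t)=1-\mathbf 1\{0<t-t_w\le T\}$ for $t\le T$, so $|J^*_{Y_w}|\le2\bar J$. Also, for $0<r\le T$,
$$
\phi_{wu}(r)=\phi_{wu}(T)\mathbf 1\{r\le T\}+\int_0^T\mathbf 1\{r\le x\}\,|\dot\phi_{wu}(x)|\,dx .
$$
The weights in this mixture total $a_{wu}\le1$. While both $u$ and $v$ are at risk, $\nu_u$ is therefore a mixture of members of $\mathcal C$ with total weight at most $\Delta$. Thus $|J^*_{\nu_u}|\le\Delta\bar J$, and likewise for $v$.

Since $\sum_w|a_{uw}-a_{vw}|\le2\Delta$, the third line of (12) is at least $-3\Delta\bar J$. Hence $S^*_{uv}\ge\theta_{uv}$. ∎

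## C Proof of Theorem 5.2

**Step 1. Concentration.**

Choose the constant in $h$ small enough that the bias in Theorem 5.1 is at most $\epsilon/2$.

Each of $K$ and $D_w$ is bounded in absolute value by $5/h^2$ and vanishes unless $\ell\le h$. By (F2) at time $\tau$, that event has probability at most $\Gamma h$ in every cascade. The second moments are therefore at most $25\Gamma/h^3$. By Bernstein's inequality, each average deviates from its mean by more than $\epsilon/2$ with probability at most
$$
2\exp(-cm\epsilon^2h^3/\Gamma).
$$

For the order statistics, fix $u,v,w$. In cascade $i$, the statistic has the form $Z_i\mathbf 1\{A_i\le x\}$, where $|Z_i|\le1/h$ and the pairs $(Z_i,A_i)$ are independent. After symmetrization and sorting by $A_i$, the supremum over $x$ is bounded by a maximal partial sum with independent signs. Doob's inequality gives
$$
\mathbb E\sup_x|\hat J_F-\mathbb EJ_F|\le\frac4{h\sqrt m}\le\frac\epsilon4 .
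$$
Changing one cascade changes this supremum by at most $2/(mh)$. By McDiarmid's inequality, it exceeds $\epsilon/2$ with probability at most $\exp(-m\epsilon^2h^2/32)$. The same argument covers $F=1$.

There are at most $n^3$ events in total. For the stated $m$, with probability at least $1-\delta$, every $\hat K$, $\hat D_w$ and $\hat J_F$ is within $\epsilon$ of its starred counterpart.

**Step 2. Summary.**

On this event, thresholding removes every $\hat D_w$ with $D_w^*=0$. For each pair, at most $2\Delta$ other indices remain, and each has error at most $2\epsilon$ after thresholding. Therefore
$$
|\hat S_{uv}-S^*_{uv}|\le\epsilon+4\Delta\epsilon+3\Delta\epsilon\le8\Delta\epsilon<\theta/2 .
$$
By Theorem 5.1, the rule rejects every non-edge and accepts every edge with $\theta_{uv}\ge\theta$. ∎

## D Proof of Theorem 5.3

We give the estimator the uncensored infection times, which can only help it. In this appendix, $h$ denotes a parameter of the construction.

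**Step 1. Two models on a pair of nodes.**

Let $r_0(x)=\mathbf 1\{x>0\}$. For $h\in(0,1]$, let $r_h$ equal $0$ below $-h$, equal $1$ above $h$, and be linear in between.

For $a\in\{0,1\}$, join two nodes with constant transmission hazard $a$ in both directions, and put $\beta=2-a$. Give both nodes the baseline $\beta r_h(t-\xi)$, where
$$
\xi=1+\sum_{j\in\{1,\dots,5\}\setminus\{2\beta\}}E_j
$$
and the $E_j$ are independent exponential variables with rate $j$. A fresh $\xi$ is drawn for each cascade. Call the law of the two infection times $P_h^a$.

Assumption 1.a holds, with $\sigma_{uv}\ge1/2$ when $a=1$. The event $\xi\le3/2$ has positive probability, and on it each node has cumulative baseline at least $3/2$ by time $3\le T-2$. Hence Assumption 1.c holds for an absolute constant $\theta_0$.

The baselines lie in $[0,2]$ and vanish for $t\le0$. Their increments at lag $s$ are nonnegative and have integral $\beta s$ over $\mathbb R$. The increments are at most $2\min\{1,s/h\}$, where the minimum is read as $1$ when $h=0$. Thus
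$$
\int\{b(t+s)-b(t)\}^2dt\le4s\min\{1,s/h\}.\tag{13}
$$

**Step 2. Exact equality at $h=0$.**

Under $P_0^a$, the first infection occurs at $\xi$ plus an independent exponential variable with rate $2\beta$. For both values of $a$, the variable $z=\tau-1$ is therefore distributed as $E_1+\dots+E_5$. This is the law of the maximum of five unit exponential variables.

The first node is chosen by an independent fair coin. The lag $\ell$ is independent and exponential with rate $\beta+a=2$. So $P_0^0=P_0^1$, and $(z,\ell)$ has density
$$
p_0(z,s)=10\,e^{-z}(1-e^{-z})^4e^{-2s},\qquad z,s>0 .
$$
By (13), both models satisfy Assumption 1.b when $\alpha\le1/2$ and $L\ge2$. Adding isolated nodes with zero baseline proves part 1.

**Step 3. The effect of smoothing.**

We show that $H^2(P_h^a,P_0^a)\le Ch^3$, where $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The first node remains an independent fair coin, so it suffices to compare the laws of $(z,\ell)$.

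Let $\pi$ be the density of $\xi-1$, and put $\bar z=\min\{z,1\}$. The function $\pi$ is a convolution of four exponential densities with distinct rates, the smallest of which is $1$. Hence, for $z>0$,
$$
\pi(z)\le C\bar z^3e^{-z},\qquad|\dot\pi(z)|\le C\bar z^2e^{-z}.\tag{14}
$$
Put $R_h(x)=\int_{-\infty}^xr_h$ and $\rho_h=\beta r_he^{-\beta R_h}$. Under $P_h^a$, the density of $(z,\ell)$ is
$$
p_h(z,s)=2\int\pi(z-x)\,\rho_h(x)\,\{\beta r_h(x+s)+a\}\,e^{-\beta R_h(x+s)-as}\,dx .
$$
Outside $[-h,h]$, we have $r_h=r_0$ and $R_h=R_0$. The integrands for $p_h$ and $p_0$ therefore agree when $|x|>h$. It also follows that $\int_{-h}^h(\rho_h-\rho_0)=0$.

Let $z\ge2h$. If $s\le2h$, then (14) gives
$$
|p_h(z,s)-p_0(z,s)|\le Ch\,\bar z^3e^{-z}.
$$
If $s>2h$, then $x+s>h$ throughout $[-h,h]$, so
$$
p_h(z,s)-p_0(z,s)=4e^{-2s}\int_{-h}^h\{\pi(z-x)e^{-\beta x}-\pi(z)\}\{\rho_h(x)-\rho_0(x)\}\,dx .
$$
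By (14), this is at most $Ch^2\bar z^2e^{-z-2s}$ in absolute value. Since $p_0(z,s)\ge c\bar z^4e^{-z-2s}$,
$$
\iint_{z\ge2h}\frac{(p_h-p_0)^2}{p_0}\le C(h^3+h^4).
$$
Under either law, the region $z<2h$ has probability at most $\mathbb P(\xi-1\le3h)\le Ch^4$. This proves the claim. By Step 2 and the triangle inequality,
$$
H^2(P_h^0,P_h^1)\le Ch^3.\tag{15}
$$

**Step 4. Summary.**

Let $\alpha>1/2$ and set $h=(2/L)^{2/(2\alpha-1)}$. The right side of (13) is at most $4s^{2\alpha}h^{1-2\alpha}=L^2s^{2\alpha}$, so Assumption 1.b holds.

Since $h\le(2/L_0)^2$, we can take $L_0$ large enough that (15) gives
$$
\mathcal A:=\int\sqrt{dP_h^0\,dP_h^1}=1-\tfrac12H^2(P_h^0,P_h^1)\ge e^{-Ch^3}.
$$
Le Cam's inequality states that $\int\min(dP,dQ)\ge\frac12\big(\int\sqrt{dP\,dQ}\big)^2$. Under a uniform prior on $a$, every test based on $m$ cascades therefore errs with probability at least $\frac14\mathcal A^{2m}$.

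Split the nodes into $k=\lfloor n/2\rfloor\ge n/3$ pairs, and give any leftover node a zero baseline. Choose $a$ uniformly and independently for each pair, and let the pairs evolve independently. The posterior factorizes over pairs, so any estimator recovers all of them with probability at most
$$
\big(1-\tfrac14\mathcal A^{2m}\big)^k\le\exp\Big(-\frac n{12}e^{-2Cmh^3}\Big).
$$
If this is at least $1-\delta$ with $\delta\le1/2$, then $\frac n{12}e^{-2Cmh^3}\le2\delta$. Hence
$$
m\ge\frac{1}{2Ch^3}\log\frac n{24\delta}=c\,(L/2)^{6/(2\alpha-1)}\log\frac n{24\delta},
$$
which proves part 2. ∎
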